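\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\Af}{\mathbf A}
\newcommand{\Aw}{\mathbf A_\omega}
\newcommand{\Bf}{\mathbf B}
\newcommand{\Pf}{\mathbf P}
\newcommand{\Kf}{\mathbf K}
\newcommand{\Ff}{\mathbf F}
\newcommand{\Hf}{\mathbf H}
\newcommand{\Uf}{\mathbf U}
\newcommand{\If}{\mathbf I}
\newcommand{\Xf}{\mathbf X}
\newcommand{\Yf}{\mathbf Y}
\newcommand{\Zf}{\mathbf Z}
\newcommand{\Ef}{\mathbf E}
\newcommand{\pp}{\mathbf p}
\newcommand{\ff}{\mathbf f}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Rb}{\mathbb R}
\newcommand{\wh}{\widehat}
\newcommand{\spr}{\operatorname{spr}}
\renewcommand{\Re}{\operatorname{Re}}

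\title[Time step and delay in Riccati stabilization]{Sharp limits on the time step and the delay in Riccati stabilization of a parabolic coupled system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Akram, Mitra, Nataraj and Ramaswamy stabilize a parabolic coupled system at any prescribed rate $\omega$ by a Riccati feedback $-\Bf^*\Pf$ acting on a subdomain $\Oc$, and they approximate it by finite elements in space. We determine how fast this feedback has to be updated. Suppose that $\partial\Oc$ has a $C^2$ piece inside the domain and that $\omega$ is large, and let $d_0$ be the smaller diffusion coefficient. We prove that $\|\Bf^*\Pf\Bf\|$ has the exact order $d_0^{-1/2}\omega^{3/2}$ in every dimension. On sufficiently fine meshes, the Crank--Nicolson scheme with explicit feedback is stable precisely below a time step of order $d_0^{1/2}\omega^{-3/2}$. The delay margin has the same order, and a constant delay of this order produces an undamped oscillation. The cause is a boundary layer of width $(d_0/\omega)^{3/4}$ in the optimal control for suitable initial data, which quasi-uniform finite elements of any fixed degree must resolve. For fixed coefficients, a weight in the control cost raises the margin for time-varying delays to the order $\omega^{-1}$, and no bounded linear feedback attains a better order.
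\end{abstract}

\maketitle

\noindent\textbf{2020 MSC:} 35K40, 93D15, 49N10, 65M12, 65M60\\
\textbf{Keywords.} Parabolic coupled system, Algebraic Riccati equation, Boundary layer, Time step restriction, Delay margin

\section{Introduction}

\subsection{Model problem}
Let $\Omega\subset\Rb^n$, $n\ge1$, be a bounded connected open set with $C^2$ boundary, and let $\Oc\subset\Omega$ be open and non-empty. For constants $\eta_0,\beta_0,\kappa>0$ and $\eta_1,\nu_0\in\Rb$, we study
\begin{equation}\label{eq:model}
\begin{aligned}
&y_t-\eta_0\Delta y+\nu_0y+\eta_1z=u\chi_\Oc &&\text{in }\Omega\times(0,\infty),\\
&z_t-\beta_0\Delta z+(\kappa+\nu_0)z-y=0 &&\text{in }\Omega\times(0,\infty),\\
&y=z=0 &&\text{on }\partial\Omega\times(0,\infty).
\end{aligned}
\end{equation}
With $\Yf=(y,z)\in\Hf:=L^2(\Omega)^2$ and $u\in\Uf:=L^2(\Omega)$, this reads $\Yf'=\Af\Yf+\Bf u$.

Akram, Mitra, Nataraj and Ramaswamy \cite{AMNR} prove that a Riccati feedback gives \eqref{eq:model} any prescribed decay rate $\omega$, and that its finite element approximation converges. In their theorems time is continuous, the feedback acts instantly, and the dependence of the constants on $\omega$ is left open. We ask how far these results survive when $\omega$ is large and the feedback is computed from a slightly outdated state. This happens in sampled implementations and in time solvers that treat the feedback explicitly. We also follow the limit $\beta_0\downarrow0$, which leads to the degenerate system proposed for further study in \cite{AMNR}.

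\begin{Definition}[delay margin]
For $\Ff\in\mathcal L(\Hf,\Uf)$, consider
\begin{equation}\label{eq:delay}
\Yf'(t)=\Af\Yf(t)-\Bf\Ff\Yf(t-\tau(t)),\quad t>0,
\end{equation}
with a continuous initial history. The delay margin $\tau_\omega(\Ff)$ is the supremum of all $\bar\tau\ge0$ such that, for every measurable $\tau:(0,\infty)\to[0,\bar\tau]$, every solution satisfies $e^{\omega t}\Yf(t)\to0$. It is zero if there is no such $\bar\tau$.
\end{Definition}

\noindent Sample-and-hold control is the case $\tau(t)=t-t_j$ on $[t_j,t_{j+1})$.

\subsection{Literature survey}
The Riccati theory for parabolic systems and its approximation in space are developed in \cite{BDDM,LT}, and are applied to \eqref{eq:model} in \cite{AMNR}. The experiment in \cite{AMNR} uses an implicit time solver and takes $\Oc=\Omega$. Since the feedback matrix is dense, it is attractive to treat it explicitly. Rodrigues \cite{Rod} does so with the Crank--Nicolson/Adams--Bashforth scheme; see \cite{ARW} for this class of methods.

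\medskip\noindent
For scalar parabolic equations, Xiang \cite{Xiang} and Xiang, Xiao and Zhang \cite{XXZ} obtain the rate $\omega$ with gain and overshoot at most $e^{C\sqrt\omega}$. The second work uses a Riccati feedback. In a standard perturbation argument, such bounds certify only exponentially small delays. Stability under sufficiently fast sampling is proved for general classes of systems in \cite{LRT}.

\medskip\noindent
In the other direction, a real unstable pole $p$ limits the delay margin of a single-input linear time-invariant loop to $2/p$ \cite{MM}. Kunisch and Rodrigues \cite{KR} use a scalar bound of this type for parabolic equations. For our problem these results suggest the scale $\omega^{-1}$.

\medskip\noindent
The closest precedent for the exponent $3/2$ is the classical fact that minimum energy feedback reflects the unstable eigenvalues \cite{KS}. The \emph{trace} of $\Bf^*\Pf\Bf$ is then twice the sum of their real parts. By Weyl's law it has order $\omega^{1+n/2}$, which gives $\omega^{3/2}$ for a scalar input in one dimension. For a distributed control the trace does not determine the norm, and it does not depend on $\Oc$. We know of no earlier sharp estimate of this norm, or of the delay margin, for a localized Riccati feedback.

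\subsection{Methodology and Contributions}
The quantity that governs a lagged feedback is $\|\Bf^*\Pf\Bf\|$, not the gain $\|\Bf^*\Pf\|$. By Kalman's identity \cite{Kal}, the return difference is almost unitary on the imaginary axis at high frequencies. A maximum principle then turns the exponential bound for $\|\Pf\|$ into a polynomial bound for $\|\Bf^*\Pf\Bf\|$.

\medskip\noindent
For the matching lower bound we construct solutions of the adjoint system that are concentrated in a ball outside $\Oc$. Solutions concentrated away from $\Oc$ are the usual source of lower bounds for control costs \cite{FCZ,Mil}. Here exponential accuracy is not enough, because the part lying in $\Oc$ must be known up to a constant factor. We obtain it by choosing the spectral density to be an outer function whose modulus compensates exactly for the decay across the ball. What remains in $\Oc$ is a layer that is much thinner than the wavelength of any unstable mode.

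\medskip\noindent
The contributions are the exact order of $\|\Bf^*\Pf\Bf\|$, of the critical time step and of the delay margin, together with a lower bound for the error of piecewise polynomial approximations of the control. We also show that, for fixed coefficients, the delay margin of the feedback of \cite{AMNR} can be improved by a factor of order $\sqrt\omega$ and by no more. The improvement uses an exponential weight in the spirit of \cite{FI}.

\subsection{Organisation}
Section \ref{sec:main} contains the statements. Section \ref{sec:upper} proves the upper bound for $\|\Bf^*\Pf\Bf\|$. Section \ref{sec:layer} constructs the boundary layer and derives the lower bounds. Time stepping is treated in Section \ref{sec:time}, delays in Section \ref{sec:delay}, and the best possible margin in Section \ref{sec:weight}.

\subsection{Notations}
All spaces are complex. We write $R(s,\Af)=(s\If-\Af)^{-1}$, $\spr$ for the spectral radius, $B_r$ for the ball of radius $r$ about the origin, and $\|\cdot\|_2$ for the norm of $L^2(0,\infty;\Hf)$ or $L^2(0,\infty;\Uf)$. Powers are principal branches. Set
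\begin{equation}\label{eq:scales}
d_0:=\min\{\eta_0,\beta_0\},\qquad N:=\Big(\frac{\omega}{2d_0}\Big)^{1/2},\qquad m:=\frac{\omega N}{2}=\frac{\omega^{3/2}}{\sqrt{8d_0}},\qquad \delta:=N^{-3/2}.
\end{equation}
We always assume $\omega\ge\omega_0$, and we increase $\omega_0$ when needed. Then $N$ is large and $1\le\omega\le2\eta_0N^2$. A quantity is $O(N^{-\infty})$ if it is $O(N^{-j})$ for every $j$.

The positive constants $c,C,\omega_0$ depend on $\Omega$, $\Oc$ and the coefficients, but not on $\omega$ or on any discretization parameter. \emph{Except in Theorem \ref{th:best} and its proof, they can be chosen independently of $\beta_0\in(0,\eta_0/2]$.}

\section{Main results}\label{sec:main}
The operators in \eqref{eq:model} are
\[
\Af=\begin{pmatrix}\eta_0\Delta-\nu_0&-\eta_1\\1&\beta_0\Delta-\kappa-\nu_0\end{pmatrix},\quad D(\Af)=(H^2(\Omega)\cap H_0^1(\Omega))^2,\qquad \Bf u=\begin{pmatrix}u\chi_\Oc\\0\end{pmatrix}.
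\]
Put $\Aw:=\Af+\omega\If$. By \cite[Theorem 2.1]{AMNR}, the problem
\begin{equation}\label{eq:LQ}
\text{minimize }\ \|\Yf\|_2^2+\|u\|_2^2\quad\text{subject to}\quad\Yf'=\Aw\Yf+\Bf u,\quad\Yf(0)=\Yf_0,
\end{equation}
has a unique solution $(\Yf^\sharp,u^\sharp)$. The minimum is $\langle\Pf\Yf_0,\Yf_0\rangle$, where $\Pf=\Pf^*\ge0$ solves
\begin{equation}\label{eq:ARE}
\Aw^*\Pf+\Pf\Aw-\Pf\Bf\Bf^*\Pf+\If=0.
\end{equation}
Moreover $u^\sharp=-\Kf\Yf^\sharp$ with $\Kf:=\Bf^*\Pf$, and $\Aw-\Bf\Kf$ generates an exponentially stable analytic semigroup. The same facts hold for any bounded control operator for which every initial state has finite cost \cite[Part V]{BDDM}.

\medskip\noindent\textbf{Assumption $(\mathcal G)$.} Near some point of $\Omega\cap\partial\Oc$, the set $\partial\Oc$ is a $C^2$ hypersurface and $\Oc$ lies on one side of it.

\medskip\noindent This holds, for example, if $\Oc$ is a ball or a polyhedron with closure in $\Omega$.

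\begin{Theorem}[size of the loop gain]\label{th:M}
Let $(\mathcal G)$ hold and set $M:=\|\Bf^*\Pf\Bf\|_{\mathcal L(\Uf)}$. Then for all $\omega\ge\omega_0$,
\[
c\,d_0^{-1/2}\omega^{3/2}\le M\le C\,d_0^{-1/2}\omega^{3/2}.
\]
The upper bound does not require $(\mathcal G)$.
\end{Theorem}

The discrete control in \cite{AMNR} is $\chi_\Oc$ times a piecewise linear function, and \cite[Theorem 2.4(d)]{AMNR} bounds its error in the norm $\|\cdot\|_2$. The next theorem limits every estimate of this kind, however the approximation is computed.

\begin{Theorem}[lower bound for the error in the control]\label{th:res}
Let $(\mathcal G)$ hold. There are initial states $\Yf_0=\Yf_0(\omega)$, $\omega\ge\omega_0$, whose optimal controls $u^\sharp\ne0$ have the following property. Given $\varepsilon>0$, a degree $q$, and constants of shape regularity and quasi-uniformity, there are $c_\varepsilon,\omega_\varepsilon>0$ such that, for $\omega\ge\omega_\varepsilon$,
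\[
\|u^\sharp-v\chi_\Oc\|_2\ge c_\varepsilon\|u^\sharp\|_2
\]
for every $v$ that satisfies one of the following conditions:
\begin{itemize}
\item[(a)] $v$ is piecewise polynomial of degree at most $q$ in $x$, on a simplicial mesh with the given constants and with size $h\ge\varepsilon(d_0/\omega)^{3/4}$;
\item[(b)] $v$ is piecewise polynomial of degree at most $q$ in $t$, on a uniform grid with step $\Delta t\ge\varepsilon\,d_0^{1/2}\omega^{-3/2}$.
\end{itemize}
\end{Theorem}

Let $\Hf_h$ be the piecewise linear finite element space of \cite{AMNR} and $\Pi_h$ the orthogonal projection onto it. Let $\Af_{\omega_h}$ be the Galerkin approximation of $\Aw$, and $\Bf_h:=\Pi_h\Bf$. By \cite[Theorems 2.2 and 2.3(a)]{AMNR}, for fixed data and small $h$, equation \eqref{eq:ARE} for $(\Af_{\omega_h},\Bf_h)$ has a solution $\Pf_h$ that represents the discrete optimal cost, and
\begin{equation}\label{eq:conv}
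\|\Pf-\Pf_h\Pi_h\|_{\mathcal L(\Hf)}\to0\quad\text{as }h\downarrow0.
\end{equation}
In particular $\Pf_h$ is positive definite. With $\Kf_h:=\Bf_h^*\Pf_h$ and $\alpha\in\{0,1\}$, consider
\begin{equation}\label{eq:scheme}
\frac{\Yf^{j+1}-\Yf^j}{\Delta t}=\Af_{\omega_h}\frac{\Yf^{j+1}+\Yf^j}{2}-\Bf_h\Kf_h\Big(\Yf^j+\frac\alpha2(\Yf^j-\Yf^{j-1})\Big),\quad j\ge0.
\end{equation}
The feedback is treated by the explicit Euler method if $\alpha=0$, and by the second order Adams--Bashforth method if $\alpha=1$. We assume that $2/\Delta t$ is not an eigenvalue of $\Af_{\omega_h}$, so that the scheme is well defined. We call it stable if $\Yf^j\to0$ for all $\Yf^{-1},\Yf^0\in\Hf_h$.

\begin{Theorem}[critical time step]\label{th:step}
\leavevmode
\begin{itemize}
\item[(a)] The scheme \eqref{eq:scheme} is stable if and only if
\[
\Delta t<\Delta t_h^*:=\frac{2}{(1+\alpha)\|\Bf_h^*\Pf_h\Bf_h\|}.
\]
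\item[(b)] Let $(\mathcal G)$ hold and $\omega\ge\omega_0$. There is $h_1>0$, depending on $\omega$ and all the data, such that
\[
c\,d_0^{1/2}\omega^{-3/2}\le\Delta t_h^*\le C\,d_0^{1/2}\omega^{-3/2}\quad\text{for all }0<h<h_1.
\]
\end{itemize}
\end{Theorem}

\begin{Theorem}[delay margin of the Riccati feedback]\label{th:delay}
Let $\omega\ge\omega_0$.
\begin{itemize}
\item[(a)] For every non-empty open $\Oc$, we have $\tau_\omega(\Kf)\ge c\,d_0^{1/2}\omega^{-3/2}$.
\item[(b)] If $(\mathcal G)$ holds, there is a constant delay $\tau\le C\,d_0^{1/2}\omega^{-3/2}$ for which \eqref{eq:delay} with $\Ff=\Kf$ has a non-zero time-periodic solution. In particular, $\tau_\omega(\Kf)\le C\,d_0^{1/2}\omega^{-3/2}$.
\end{itemize}
\end{Theorem}

\noindent Part (b) concerns the original, unshifted system. Thus the delay destroys all decay, even if \eqref{eq:model} is stable without control.

Finally, fix $\psi\in C^2(\overline\Omega;[0,1])$ with $\psi=0$ on some ball in $\Oc$ and $\psi=1$ on $\Omega\setminus\Oc$. For $c_*>0$, put $\phi:=c_*\sqrt\omega\,\psi$. Let $u=-\wh\Ff\Yf$ be the optimal feedback for \eqref{eq:LQ} when $\|u\|_2^2$ is replaced by $\|e^\phi u\|_2^2$.

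\begin{Theorem}[best possible margin]\label{th:best}
Fix the coefficients and any non-empty open $\Oc$. There is $c_*>0$ such that, for all $\omega\ge\omega_0$,
\begin{itemize}
\item[(a)] $\tau_\omega(\wh\Ff)\ge c/\omega$;
\item[(b)] $\tau_\omega(\Ff)\le5/\omega$ for every $\Ff\in\mathcal L(\Hf,\Uf)$.
\end{itemize}
\end{Theorem}

\begin{Remark}
If $\Oc=\Omega$, we may take $\psi=0$, so that $\wh\Ff=\Kf$. The exponent $3/2$ is therefore due to the localization of the control. Under $(\mathcal G)$ and for fixed $\omega\ge\omega_0$, the delay margin and the critical time step on fine meshes have order $\sqrt{\beta_0}$ as $\beta_0\downarrow0$. Less diffusion thus requires a smaller time step. We do not estimate $h_1$, and we do not claim that the resolution required by Theorem \ref{th:res} is sufficient for accuracy.
\end{Remark}

\section{Continuous dynamics and the upper bound}\label{sec:upper}
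The operator $\Af_d:=\operatorname{diag}(\eta_0\Delta,\beta_0\Delta)$ is self-adjoint and negative, and $\|\Aw-\Af_d\|\le2\omega$. Hence $\|e^{t\Aw}\|\le e^{2\omega t}$, and a Neumann series gives
\begin{equation}\label{eq:res}
\|R(s,\Aw)\|\le\frac3{|s|}\quad\text{for }s\in\Sigma:=\{|s|\ge8\omega,\ |\arg s|\le3\pi/4\}.
\end{equation}

\subsection{Cost of stabilization}
We use the spectral inequality of Lebeau and Robbiano \cite{LR}; see \cite{AEWZ} for domains of the present regularity. If $f$ is a linear combination of Dirichlet eigenfunctions of $-\Delta$ with eigenvalues at most $\lambda$, then
\begin{equation}\label{eq:LR}
\|f\|_{L^2(\Omega)}\le Ce^{C\sqrt\lambda}\|f\|_{L^2(\Oc)}.
\end{equation}
We also use a simple form of the fictitious control method \cite{GP}. Let $\vartheta$ be smooth, with $\vartheta=1$ for $t\le1/(2\omega)$, $\vartheta=0$ for $t\ge1/\omega$, and $|\vartheta^{(j)}|\le C\omega^j$ for $j\le2$. If $(y,z)=e^{t\Aw}\Yf_0$, direct differentiation shows that $\Zf:=(\vartheta y+\vartheta'z,\vartheta z)$ satisfies
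\begin{equation}\label{eq:flat}
\begin{gathered}
\Zf'=\Aw\Zf+(v,0),\qquad \Zf(0)=\Yf_0,\qquad\Zf(1/\omega)=0,\\
v:=2\vartheta'y+\vartheta''z+\vartheta'\big((\beta_0-\eta_0)\Delta-\kappa\big)z .
\end{gathered}
\end{equation}

\begin{Lemma}[cost estimate]\label{lem:cost}
For every non-empty open $\Oc$, we have $\|\Pf\|\le e^{CN}$.
\end{Lemma}

\begin{proof}
Let $\pi_N$ be the spectral projection of $-\Delta$ on $[0,6N^2]$. Acting on both components, it commutes with $\Aw$. Apply \eqref{eq:flat} to $\pi_N\Yf_0$. Then $v=\pi_Nv$ and $\|v(t)\|\le CN^4\|\Yf_0\|$. By \eqref{eq:LR}, the operator $\pi_N\chi_\Oc\pi_N$ has an inverse of norm at most $e^{CN}$ on the range of $\pi_N$. Use the control $u:=(\pi_N\chi_\Oc\pi_N)^{-1}v$.

On $[0,1/\omega]$ the control and the state are bounded by $e^{CN}\|\Yf_0\|$, and $\pi_N\Yf(1/\omega)=0$. Afterwards $u=0$. Since $\Af_d\le-3\omega$ on the kernel of $\pi_N$, the state then decays at least at the rate $\omega$. The total cost is at most $e^{CN}\|\Yf_0\|^2$.
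\end{proof}

\subsection{Transfer functions and their properties}
Define
\begin{align*}
G(s)&:=R(s,\Aw)\Bf, & L(s)&:=\Kf G(s) &&\text{for }s\in\Sigma,\\
T(s)&:=\Kf R(s,\Aw-\Bf\Kf)\Bf, & S(s)&:=I-T(s) &&\text{for }\Re s\ge0.
\end{align*}
These functions are holomorphic near the indicated sets. The operators $L(s)$ and $T(s)$ are compact, and for fixed $\omega$ they are $O(1/|s|)$ at infinity. Where both are defined, the resolvent identity gives $S=(I+L)^{-1}$ and $T=SL$. Parts (a) and (b) below are forms of Kalman's identity \cite{Kal}.

\begin{Lemma}[return difference]\label{lem:kal}
\leavevmode
\begin{itemize}
\item[(a)] $\|S(s)\|\le1$ for $\Re s\ge0$.
\item[(b)] $(I+L(-\bar s))^*(I+L(s))=I+G(-\bar s)^*G(s)$ whenever $s,-\bar s\in\Sigma$.
\item[(c)] $sL(s)\to\Bf^*\Pf\Bf$ in operator norm as $s\to+\infty$.
\end{itemize}
\end{Lemma}

\begin{proof}
Suppose that $\Aw\Xf_i=s_i\Xf_i-\Bf v_i$ for $i=1,2$. Testing \eqref{eq:ARE} with $\Xf_1$ and $\Xf_2$ gives
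\[
\langle v_1+\Kf\Xf_1,v_2+\Kf\Xf_2\rangle=\langle v_1,v_2\rangle+\langle\Xf_1,\Xf_2\rangle+(s_1+\bar s_2)\langle\Pf\Xf_1,\Xf_2\rangle.
\]
For (a), take $s_i=s$, $\Xf_i=R(s,\Aw-\Bf\Kf)\Bf v$ and $v_i=S(s)v$. For (b), take $s_1=s$, $s_2=-\bar s$ and $\Xf_i=G(s_i)v_i$.

The closed loop semigroup $\mathcal S(t)$ is compact for $t>0$, so $\Pf=\int_0^\infty\mathcal S(t)^*(\If+\Kf^*\Kf)\mathcal S(t)\,dt$ is compact. Since $sR(s,\Aw)^*\to\If$ strongly, it follows that $s\Kf R(s,\Aw)\to\Kf$ in norm. This proves (c).
\end{proof}

By (b) and \eqref{eq:res},
\begin{equation}\label{eq:axis}
\log\|I+L(i\nu)\|\le5/\nu^2\quad\text{for real }\nu\text{ with }|\nu|\ge8\omega.
\end{equation}

\begin{Lemma}[a maximum principle]\label{lem:max}
Let $r,H>0$. Let $f$ be subharmonic near the set $\{\Re s\ge0,\ |s|\ge r\}$ and bounded above on it. Suppose that $f\le H$ on its circular boundary, and that $f(i\nu)\le Hr^2/\nu^2$ for $|\nu|\ge r$. Then, on this set,
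\[
f(s)\le H\Re\Big(\frac{2r}s-\frac{r^2}{s^2}\Big)\le\frac{3Hr}{|s|}.
\]
\end{Lemma}

\begin{proof}
The middle expression is harmonic and bounded. It equals $Hr^2/\nu^2$ at $s=i\nu$, and it equals $H(1+2\cos\theta\,(1-\cos\theta))\ge H$ at $s=re^{i\theta}$, $|\theta|\le\pi/2$. The Phragm\'en--Lindel\"of principle gives the claim.
\end{proof}

Apply this to $f=\log\|I+L\|$ with $r=8\omega$ and $H=CN$. The hypotheses follow from Lemma \ref{lem:cost}, \eqref{eq:res} and \eqref{eq:axis}. We obtain
\begin{equation}\label{eq:growth}
\log\|I+L(s)\|\le Cm\,\frac{\Re s+\omega}{|s|^2}\quad\text{for }\Re s\ge0,\ |s|\ge8\omega.
\end{equation}

\begin{Proposition}[bandwidth estimate]\label{pps:band}
For every non-empty open $\Oc$,
\[
M\le M_\infty:=\sup_{\nu\in\Rb}|\nu|\,\|T(i\nu)\|\le Cm.
\]
\end{Proposition}

\begin{proof}
The first inequality holds because $i\nu T(i\nu)\to\Kf\Bf$ strongly as $\nu\to\infty$.

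We may assume $m\ge8\omega$. By \eqref{eq:growth}, $\|L(s)\|\le C$ for $|s|=m$, $\Re s\ge0$. On the left half-plane set $L_-(s):=-T(-\bar s)^*$. This function is holomorphic and has norm at most $2$. For $s\in\Sigma$ with $\Re s\le0$, multiply Lemma \ref{lem:kal}(b) by $S(-\bar s)^*$ to obtain
\[
\|L(s)-L_-(s)\|=\|S(-\bar s)^*G(-\bar s)^*G(s)\|\le9/|s|^2.
\]
In particular $\|L\|\le C$ on all of $\Sigma\cap\{|s|=m\}$.

Let $|\nu|\ge2m$. Integrate $L(s)/(s-i\nu)$ over the boundary of $\{|s|>m,\ |\arg s|<3\pi/4\}$. Add the integral of $L_-(s)/(s-i\nu)$ over the boundary of the complementary sector in $\{|s|>m\}$, which is zero. On the two common rays only $L-L_-$ remains, and $|s-i\nu|\ge|\nu|/2$ on all the contours. Cauchy's formula yields
\[
\|L(i\nu)\|\le\frac C{|\nu|}\Big(m+\int_m^\infty\frac{dr}{r^2}\Big)\le\frac{Cm}{|\nu|}.
\]
Since $T=SL$, the same bound holds for $T(i\nu)$. For $|\nu|\le2m$, use $\|T\|\le2$.
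\end{proof}

\section{The boundary layer and the lower bounds}\label{sec:layer}
Assume $(\mathcal G)$. Place the origin at a small distance $R$ from the point in $(\mathcal G)$, along the exterior normal of $\Oc$. After a rotation, and with $x=(x',x_n)$, we have $B_{4R}\subset\Omega$ and
\[
\Oc\cap B_{4R}=\{x\in B_{4R}\mid x_n>R+\Gamma(x')\},\qquad|\Gamma(x')|\le\frac{|x'|^2}{100R}.
\]
The number $R$ is fixed from now on. Put
\[
r:=|x|,\qquad\rho:=\frac{r-R}\delta,\qquad V:=\delta^{(n+1)/2}.
\]
Points of $\Oc\cap B_{4R}$ satisfy $r^2\ge R^2+|x'|^2/2$, and so $\rho\ge0$. If also $r<R+l$ with $l\le2R$, then $|x'|^2\le Cl$ and $|x_n-R|\le Cl$. Hence $|\Oc\cap B_{R+l}|\le Cl^{(n+1)/2}$, and integration in $l$ gives
\begin{equation}\label{eq:vol}
\int_{\Oc\cap B_{3R}}e^{-2a\rho}\,dx\le CVa^{-(n+1)/2}\quad\text{for all }a>0.
\end{equation}

\subsection{Construction of the layer}

\begin{Proposition}[layer solution of the adjoint system]\label{pps:layer}
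There is a continuous function $W$ on $[0,\infty)^2$, depending only on $n$ and $R$, with the following properties. For each $\omega\ge\omega_0$ there is a smooth function $\pp:[0,\infty)\times\Omega\to\mathbb C^2$, supported in $B_{3R}$ and exponentially decaying in $t$, with first component $\varphi$, such that:
\begin{itemize}
\item[(a)] $\ff:=-\pp'-\Aw^*\pp$ satisfies $\|\ff\|_2=O(N^{-\infty})$;
\item[(b)] $\|\Bf^*\pp\|_2^2\le CV/m$;
\item[(c)] $\varphi(\sigma/m,x)-W(\sigma,\rho)\to0$ as $N\to\infty$, uniformly for bounded $\sigma,\rho\ge0$;
\item[(d)] in each variable separately, $W$ is real analytic on $(0,\infty)$ and tends to zero at infinity. It has no zero on some closed rectangle $\mathcal I\times[\rho_0,3\rho_0]\subset(0,\infty)^2$ with non-empty interior.
\end{itemize}
\end{Proposition}

\begin{proof}
\textbf{Step 1. Separated solutions.} Suppose that $-\Delta E=\lambda E$ on an open set. Then $e^{-st}(1,\varrho)E$ solves $-\pp'=\Aw^*\pp$ there, provided that
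\[
s=\omega-d_0\lambda+b,\qquad\varrho=(\eta_0-d_0)\lambda+\nu_0+b,
\]
and that $b$ is a root of
\[
\big(b+(\eta_0-d_0)\lambda+\nu_0\big)\big(b+(\beta_0-d_0)\lambda+\kappa+\nu_0\big)+\eta_1=0.
\]
If $\eta_0=\beta_0$, take a constant root. Otherwise exactly one factor contains $\lambda$, and we take the root that stays bounded as $\lambda\to\infty$. In both cases $b(\lambda)$ is holomorphic for complex $\lambda$ with $|\lambda|\ge\lambda_*$, for some $\lambda_*\ge1$, and $|b|\le C_b$, $|\varrho|\le C|\lambda|$. These constants are uniform for $\beta_0\le\eta_0/2$. We assume $\omega\ge4C_b$.

Introduce a complex parameter $w$ by
\[
\lambda=N^2(1-w),\qquad k=N\sqrt{w-1},\qquad\text{so that}\qquad k^2=-\lambda,\quad s=\frac\omega2(1+w)+b.
\]
Note that $\Re s\ge\omega/4$ if $\Re w\ge0$. With $\ell=n/2-1$ and the modified Bessel function $K_\ell$, set
\[
E(w,x):=(k/r)^\ell K_\ell(kr),\qquad w\notin(-\infty,1].
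\]
It satisfies $-\Delta E=\lambda E$ for $x\ne0$. We need two standard formulas \cite[\S\S10.27, 10.40]{DLMF}. First, for $0<w<1$,
\[
[E](w,x):=E(w+i0,x)-E(w-i0,x)=-\pi i\,(\sqrt\lambda/r)^\ell J_\ell(\sqrt\lambda\,r).
\]
This is a smooth solution of $-\Delta[E]=\lambda[E]$ on all of $\Rb^n$. Second, for $\Re k\ge0$, $|k|\ge1$ and $R\le r\le3R$,
\begin{equation}\label{eq:bessel}
E=\sqrt{\pi/2}\;k^{(n-3)/2}r^{-(n-1)/2}e^{-kr}\big(1+O(1/|k|)\big).
\end{equation}
The gradient of $E$ obeys the corresponding upper bound with one more factor $|k|$.

\medskip\noindent\textbf{Step 2. The spectral density.} Define
\[
\Psi(w):=\frac1\pi\int_{-1}^1\frac{\sqrt{1-|l|}}{w-l}\,dl,\qquad w\notin[-1,1].
\]
The density is H\"older continuous and vanishes at $\pm1$. Thus $\Psi$ is bounded and has continuous boundary values on each side of the cut. By the Plemelj formula, its jump across $(0,1)$ is $-2i\sqrt{1-w}$, which cancels the jump of $\sqrt{w-1}$. The density is even, so $\Psi$ is purely imaginary on the imaginary axis. Also $w\Psi(w)\to4/(3\pi)$ as $w\to\infty$.

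Let $\theta(\zeta):=\exp(-\zeta^{1/2}-\zeta^{-1/2})$. In $\Re\zeta\ge0$ it satisfies $|\theta(\zeta)|\le\exp\big(-(|\zeta|^{1/2}+|\zeta|^{-1/2})/\sqrt2\big)$. With $j_N:=\lceil RN/(3\pi)\rceil$, put
\[
g(w):=c_N\,\theta(w/N)\Big(\frac{w-1}{w+1}\Big)^{j_N}\exp\Big(RN\big(\sqrt{w-1}+\Psi(w)\big)\Big),
\]
where $c_N^{-1}:=iN\sqrt{\pi/2}\,N^{3(n-3)/4}R^{-(n-1)/2}$. Then $g$ has no jump across $(0,1)$. Set $\epsilon_N:=\lambda_*/N^2$ and
\[
\pp_0(t,x):=\int_0^{1-\epsilon_N}g(w)\,e^{-st}\,(1,\varrho)\,[E](w,x)\,dw.
\]
By Step 1, $\pp_0$ is a smooth solution of the adjoint system on $[0,\infty)\times\Rb^n$, and it decays exponentially in $t$. Choose $\chi_1\in C_c^\infty(B_{3R})$ with $\chi_1=1$ on $B_{2R}$, and define $\pp:=\chi_1\pp_0$.

\medskip\noindent\textbf{Step 3. Deformation of the contour.} Let $R\le r\le3R$ and $t\ge0$. The function $F(w):=g\,e^{-st}(1,\varrho)E$ is holomorphic in the right half-plane outside the segment $[0,1]$ and the disc $|w-1|\le\epsilon_N$. It is continuous up to the boundary, with one-sided values on the segment. The factor $e^{Rk}$ in $g$ is absorbed by $e^{-kr}$ in \eqref{eq:bessel}. Owing to $\theta$, the function $F$ therefore decays faster than any power of $|w|$. Cauchy's theorem gives
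\[
\pp_0(t,x)=\int_{-i\infty}^{i\infty}F\,dw+\oint_{|w-1|=\epsilon_N}F\,dw.
\]
On the circle, $|k|^2=\lambda_*$ and $|g|\le e^{CN}\epsilon_N^{j_N}=O(N^{-\infty})$. The last integral and its gradient are thus $O(N^{-\infty})e^{-\omega t/4}$.

On the axis write $w=iN\xi$. Then $k=\delta^{-1}\sqrt{i\xi-1/N}$ and $|k|\ge N$. By \eqref{eq:bessel}, the first component of $\pp_0$ equals
\begin{equation}\label{eq:rep}
\int_\Rb e^{-s(\xi)t}H_N(\xi,x)\,d\xi+O(N^{-\infty})e^{-\omega t/4},\qquad s(\xi)=\frac\omega2+im\xi+b,
\end{equation}
where
\begin{align*}
H_N(\xi,x)&=\theta(i\xi)\,U_N(\xi)\,(i\xi-1/N)^{(n-3)/4}\,(R/r)^{(n-1)/2}\,e^{-\rho\sqrt{i\xi-1/N}}\,\big(1+O(1/N)\big),\\
U_N(\xi)&=\Big(\frac{iN\xi-1}{iN\xi+1}\Big)^{j_N}e^{RN\Psi(iN\xi)}.
\end{align*}
The choice of $\Psi$ ensures that $|U_N|=1$. Moreover, for $\xi\ne0$,
\begin{equation}\label{eq:phase}
U_N(\xi)\to e^{c_1/(i\xi)},\qquad c_1:=\frac{4R}{3\pi}-\frac{2R}{3\pi}>0.
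\end{equation}
The real and imaginary parts of $\sqrt{i\xi-1/N}$ have product $\xi/2$, and $|\xi|\le|i\xi-1/N|\le1+|\xi|$. Hence
\begin{equation}\label{eq:dom}
|H_N(\xi,x)|\le\Theta(\xi)e^{-a(\xi)\rho},\qquad a(\xi):=\frac{|\xi|}{2\sqrt{1+|\xi|}},\quad\Theta(\xi):=Ce^{-(|\xi|^{1/2}+|\xi|^{-1/2})/2}.
\end{equation}

\medskip\noindent\textbf{Step 4. Proof of (a)--(c).} The source $\ff$ is supported in $2R\le r\le3R$, and $|\ff|\le C(|\pp_0|+|\nabla\pp_0|)$. There $\rho\ge RN^{3/2}$, so $e^{-a\rho}\le C_j(aN^{3/2})^{-j}$ for every $j$. The second component and the gradient only add fixed powers of $N(1+|\xi|)$ to \eqref{eq:dom}. Since $\Theta$ vanishes to infinite order at $0$ and at infinity, (a) follows.

Next, every $H\in L^1\cap L^2(\Rb)$ with values in a Hilbert space satisfies
\begin{equation}\label{eq:planch}
\int_0^\infty\Big\|\int_\Rb e^{-s(\xi)t}H(\xi)\,d\xi\Big\|^2dt\le\frac{8\pi}m\int_\Rb\|H(\xi)\|^2d\xi.
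\end{equation}
To see this, expand $e^{-bt}$ in powers of $bt$ and use $t^je^{-\omega t/2}/j!\le(2/\omega)^j$. By Plancherel's theorem, the $j$-th term has norm at most $(2C_b/\omega)^j\sqrt{2\pi/m}\,\|H\|_{L^2}$, and $2C_b/\omega\le1/2$. By \eqref{eq:vol} and \eqref{eq:dom},
\begin{equation}\label{eq:HN}
\int_\Rb\|H_N(\xi,\cdot)\|^2_{L^2(\Oc\cap B_{3R})}\,d\xi\le CV\int_\Rb\Theta^2a^{-(n+1)/2}\,d\xi\le CV.
\end{equation}
Since $V/m\ge cN^{-C}$, the remainder in \eqref{eq:rep} is negligible, and (b) follows.

Finally, $\omega/m=2/N\to0$. Dominated convergence in \eqref{eq:rep}, with \eqref{eq:phase} and \eqref{eq:dom}, gives (c) with
\[
W(\sigma,\rho):=\int_\Rb e^{-i\sigma\xi-\rho\sqrt{i\xi}}\,H_\infty(i\xi)\,d\xi,\qquad H_\infty(\zeta):=\theta(\zeta)\,\zeta^{(n-3)/4}e^{c_1/\zeta}.
\]

\medskip\noindent\textbf{Step 5. Proof of (d).} The integral is holomorphic in $\rho$ for $|\arg\rho|<\pi/4$. In the variable $\zeta=i\xi$, the parts $|\zeta|\ge1$ of the path can be turned to the rays $\pm i+e^{\pm i\pi/4}[0,\infty)$. This shows analyticity in $\sigma>0$. The decay in $\rho$ follows by dominated convergence, and the decay in $\sigma$ from the Riemann--Lebesgue lemma.

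Suppose that $W(\sigma,0)=0$ for all $\sigma>0$. Since $\xi\mapsto H_\infty(i\xi)$ is a Schwartz function, so is its Fourier transform $W(\cdot,0)$ on $\Rb$. Fourier inversion gives
\[
H_\infty(\zeta)=\frac1{2\pi}\int_{-\infty}^0W(\sigma,0)e^{\sigma\zeta}\,d\sigma\quad\text{for }\zeta\in i\Rb\setminus\{0\}.
\]
Both sides are holomorphic for $\Re\zeta>0$ and continuous up to $i\Rb\setminus\{0\}$, so they agree for $\Re\zeta>0$. The right side is bounded there. But $H_\infty(\zeta)\to\infty$ as $\zeta\downarrow0$, because $c_1>0$. This contradiction shows that $W(\sigma_0,0)\ne0$ for some $\sigma_0>0$. The rectangle exists by continuity.
\end{proof}

We use the proposition on the cylinder
\[
\mathcal Q:=\{x\mid|x'|^2\le R\rho_0\delta,\ \ \rho_0\delta\le x_n-R\le2\rho_0\delta\}\subset\Oc\cap B_{2R}.
\]
Its volume is a constant times $V$, and on it
\begin{equation}\label{eq:rho}
\rho=\rho'+O(\delta),\qquad\rho':=\frac{x_n-R}\delta+\frac{|x'|^2}{2R\delta}\in[\rho_0,3\rho_0].
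\end{equation}
If $\Yf'=\Aw\Yf+\Bf u$ on $(t_0,\infty)$, with $\Yf$ and $u$ square integrable, then differentiating $\langle\Yf,\pp\rangle$ gives
\begin{equation}\label{eq:dual}
\langle\Yf(t_0),\pp(t_0)\rangle=\int_{t_0}^\infty\big(\langle\Yf,\ff\rangle-\langle u,\Bf^*\pp\rangle\big)\,dt.
\end{equation}

\subsection{Proof of Theorem \ref{th:M}}
The upper bound is contained in Proposition \ref{pps:band}. For the lower bound, fix $\sigma\in\mathcal I$ and set $t_0:=\sigma/m$, $v:=\Bf^*\pp(t_0)$. Proposition \ref{pps:layer}(c)--(d) gives $|v|\ge c$ on $\mathcal Q$, so $\|v\|^2\ge cV$.

Apply \eqref{eq:dual} to the optimal pair that starts from $\Bf v$ at time $t_0$. Its cost is $\langle\Pf\Bf v,\Bf v\rangle\le M\|v\|^2$. The Cauchy--Schwarz inequality and Proposition \ref{pps:layer}(a)--(b) yield
\[
\|v\|^4\le M\|v\|^2\big(\|\ff\|_2^2+\|\Bf^*\pp\|_2^2\big)\le CM\|v\|^2\,\frac Vm.
\]
Hence $M\ge cm$. \qed

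\subsection{Proof of Theorem \ref{th:res}}
\textbf{Step 1. The layer is almost an optimal control.} For $|\xi|\ge20/N$ we have $m|\xi|\ge10\omega$. Thus $-s(\xi)\in\Sigma$ and $\|G(-s(\xi))\|\le1/\omega$. Put $H(\xi):=\chi_\Oc\chi_1H_N(\xi,\cdot)$ and
\[
u_1(t):=\int_{|\xi|\ge20/N}e^{-s(\xi)t}H(\xi)\,d\xi,\qquad\Yf_1(t):=\int_{|\xi|\ge20/N}e^{-s(\xi)t}G(-s(\xi))H(\xi)\,d\xi.
\]
Then $\Yf_1'=\Aw\Yf_1+\Bf u_1$. By \eqref{eq:rep} and \eqref{eq:dom}--\eqref{eq:HN},
\[
\|u_1-\Bf^*\pp\|_2=O(N^{-\infty}),\qquad\|u_1\|_2^2\le C\frac Vm,\qquad\|\Yf_1\|_2^2\le\frac C{\omega^2}\frac Vm.
\]
Choose $\Yf_0:=\Yf_1(0)$. Optimality gives
\[
\|u^\sharp\|_2^2+\|\Yf^\sharp\|_2^2\le\|u_1\|_2^2+\|\Yf_1\|_2^2\le CV/m.
\]
The difference of the two pairs starts from zero, so \eqref{eq:dual} shows that $\int_0^\infty\langle u^\sharp-u_1,u_1\rangle\,dt=O(N^{-\infty})$. Therefore
\[
\|u^\sharp-u_1\|_2^2=\|u^\sharp\|_2^2-\|u_1\|_2^2-2\Re\int_0^\infty\langle u^\sharp-u_1,u_1\rangle\,dt\le\|\Yf_1\|_2^2+O(N^{-\infty}).
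\]
We conclude that
\begin{equation}\label{eq:close}
\|u^\sharp-\varphi\chi_\Oc\|_2\le C\omega^{-1}\sqrt{V/m},\qquad\|u^\sharp\|_2\le C\sqrt{V/m}.
\end{equation}

\medskip\noindent\textbf{Step 2. The layer is not piecewise polynomial.} The set $\mathcal D:=(m^{-1}\mathcal I)\times\mathcal Q$ has measure a constant times $V/m$. On it, $\varphi(t,x)=W(mt,\rho')+o(1)$ uniformly, by Proposition \ref{pps:layer}(c) and \eqref{eq:rho}. With \eqref{eq:close}, this shows that $u^\sharp\ne0$.

Slice $\mathcal D$ into segments parallel to the $x_n$-axis in case (a), and parallel to the $t$-axis in case (b). These have length at most $Ch/\varepsilon$ and $C\Delta t/\varepsilon$, respectively. Each segment therefore meets at most $J$ elements or time steps, where $J$ is independent of $\omega$. So it contains a subsegment of relative length $1/J$ on which $v$ is a polynomial of degree at most $q$.

By Proposition \ref{pps:layer}(d), $W$ is not a polynomial on any segment of $\mathcal I\times[\rho_0,3\rho_0]$ parallel to an axis. Indeed, by analyticity and decay such a polynomial would vanish identically. By compactness, the mean square distance from $W$ to the polynomials of degree at most $q$ has a positive minimum over all such segments of a fixed length. The variables $mt$ and $\rho'$ are affine along our slices. Fubini's theorem now gives
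\[
\|\varphi-v\|_{L^2(\mathcal D)}\ge c_\varepsilon\sqrt{V/m}
\]
for large $\omega$. Together with \eqref{eq:close}, this proves the theorem. \qed

\section{Time discretization}\label{sec:time}

\noindent\textbf{Proof of Theorem \ref{th:step}.}
(a) Let $M_h:=\|\Bf_h^*\Pf_h\Bf_h\|=\|\Pf_h^{1/2}\Bf_h\Bf_h^*\Pf_h^{1/2}\|$. This is the largest eigenvalue of $\Bf_h\Kf_h$, and it is the maximum of $\|\Kf_h\Yf\|^2/\langle\Pf_h\Yf,\Yf\rangle$.

Put $\Xf^j:=(\Yf^j+\Yf^{j-1})/2$. The scheme can be written as
\begin{gather*}
\frac{\Yf^{j+1}-\Yf^j}{\Delta t}=(\Af_{\omega_h}-\Bf_h\Kf_h)\Xf^{j+1}+\Bf_hg^j,\\
g^j:=\frac{1+\alpha}2\Kf_h(\Yf^{j+1}-\Yf^j)-\alpha\Kf_h(\Xf^{j+1}-\Xf^j).
\end{gather*}
Take the real part of the inner product with $2\Pf_h\Xf^{j+1}$. By the discrete Riccati equation, the first term on the right contributes $-\|\Xf^{j+1}\|^2-\|\Kf_h\Xf^{j+1}\|^2$. The second contributes
\[
2\Re\langle g^j,\Kf_h\Xf^{j+1}\rangle\le\frac{1+\alpha}2\big(\|\Kf_h\Yf^{j+1}\|^2-\|\Kf_h\Yf^j\|^2\big)-\alpha\big(\|\Kf_h\Xf^{j+1}\|^2-\|\Kf_h\Xf^j\|^2\big).
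\]
Hence the quantity
\[
\mathcal E^j:=\langle\Pf_h\Yf^j,\Yf^j\rangle-\frac{(1+\alpha)\Delta t}2\|\Kf_h\Yf^j\|^2+\alpha\Delta t\|\Kf_h\Xf^j\|^2
\]
satisfies
\begin{equation}\label{eq:energy}
\mathcal E^{j+1}\le\mathcal E^j-\Delta t\|\Xf^{j+1}\|^2.
\end{equation}
Note also that $\Yf^j=(-1)^j\Yf$ solves \eqref{eq:scheme} if and only if
\begin{equation}\label{eq:flip}
(1+\alpha)\Delta t\,\Bf_h\Kf_h\Yf=2\Yf.
\end{equation}

Let $\Delta t<\Delta t_h^*$. If the scheme were not stable, it would have a solution $\Yf^j=\mu^j\Yf$ with $|\mu|\ge1$ and $\Yf\ne0$. For this solution $\mathcal E^j=|\mu|^{2j}\mathcal E^0$ with $\mathcal E^0>0$. Then \eqref{eq:energy} forces $\Xf^1=0$, that is, $\mu=-1$. But \eqref{eq:flip} is impossible, since $(1+\alpha)\Delta t\,M_h<2$.

If $\Delta t=\Delta t_h^*$, then \eqref{eq:flip} has a non-zero solution, and the scheme is not stable. If $\Delta t>\Delta t_h^*$, let $\Yf^0$ maximize the quotient above and take $\Yf^{-1}=-\Yf^0$. Then $\mathcal E^j\le\mathcal E^0<0$ for all $j$, so $\Yf^j$ does not tend to zero.

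\medskip\noindent
(b) We have $\Bf_h^*\Pf_h\Bf_h=\Bf^*\Pf_h\Pi_h\Bf$. Thus $M_h\to M$ by \eqref{eq:conv}, and Theorem \ref{th:M} applies. \qed

\section{Delayed feedback}\label{sec:delay}

\begin{Lemma}[small delays]\label{lem:small}
The delay margin satisfies $\tau_\omega(\Kf)\ge\frac12(M_\infty+2\omega)^{-1}$.
\end{Lemma}

\begin{proof}
This is a small gain argument. Let $\bar\tau:=\frac12(M_\infty+2\omega)^{-1}$ and $0\le\tau(t)\le\bar\tau$. Write \eqref{eq:delay} as
\[
\Yf'=(\Af-\Bf\Kf)\Yf+\Bf g,\qquad g(t):=\Kf\Yf(t)-\Kf\Yf(t-\tau(t)).
\]
Split $\Yf=\Yf_a+\Yf_b$, where $\Yf_b(t):=\int_0^te^{(t-t')(\Af-\Bf\Kf)}\Bf g(t')\,dt'$ for $t\ge0$ and $\Yf_b:=0$ for $t<0$. The function $e^{\omega t}\Yf_a(t)$ decays exponentially.

The causal map $e^{\omega t}g\mapsto e^{\omega t}(\Kf\Yf_b)'$ has the transfer function $(s-\omega)T(s)$. By Plancherel's theorem, its norm on $L^2(0,t_1;\Uf)$ is at most $M_\infty+2\omega$, for every $t_1$. The contribution of $\Yf_b$ to $\|g(t)\|$ is at most $\int_{t-\bar\tau}^t\|(\Kf\Yf_b)'\|\,dt'$. Young's inequality gives
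\[
\|e^{\omega t}g\|_{L^2(0,t_1;\Uf)}\le C'+\bar\tau e^{\omega\bar\tau}(M_\infty+2\omega)\|e^{\omega t}g\|_{L^2(0,t_1;\Uf)},
\]
where $C'$ depends on the solution but not on $t_1$. The factor on the right is at most $e^{1/4}/2<1$. Thus $e^{\omega t}g\in L^2(0,\infty;\Uf)$. Since $\Aw-\Bf\Kf$ is exponentially stable, $e^{\omega t}\Yf(t)\to0$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{th:delay}.}
Part (a) follows from Lemma \ref{lem:small} and Proposition \ref{pps:band}.

For (b) we need an eigenvalue of the non-normal operator $L(s)$, so a lower bound for its norm is not enough. We use Vesentini's theorem \cite{Ves}: if $F$ is a holomorphic function with values in the bounded operators, then $\log\spr F$ is subharmonic. Put $\nu_1:=M/80$. By Theorem \ref{th:M}, $\nu_1\ge cm\ge8\omega$. Suppose, for a contradiction, that
\begin{equation}\label{eq:contra}
\spr L(\omega+i\nu)<1\quad\text{for all }|\nu|\ge\nu_1.
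\end{equation}

\medskip\noindent\textbf{Step 1. A bound on a half circle.} For $\Re s\ge0$, let
\[
f(s):=\log\spr\exp\big(\tfrac12I-S(\omega+s)\big)=\tfrac12-\min\{\Re\mu\mid\mu\text{ in the spectrum of }S(\omega+s)\}.
\]
Lemma \ref{lem:kal}(a) gives $f\le3/2$. The map $\mu\mapsto1/(1+\mu)$ sends the unit disc into $\{\Re\mu>1/2\}$, so \eqref{eq:contra} gives $f(i\nu)\le0$ for $|\nu|\ge\nu_1$. By Lemma \ref{lem:max}, $f(s)\le1/4$ for $|s|\ge18\nu_1$. Since $I+L=S^{-1}$, we obtain
\begin{equation}\label{eq:four}
\spr(I+L(s))\le4\quad\text{for }|s|=19\nu_1
\end{equation}
whenever $\Re s\ge\omega$. On the part of this circle where $0\le\Re s\le\omega$, estimate \eqref{eq:growth} gives $\log\|I+L(s)\|\le Cm\omega/\nu_1^2\le C/N$. So \eqref{eq:four} holds on the whole right half circle.

\medskip\noindent\textbf{Step 2. The contradiction.} Apply Lemma \ref{lem:max} to $\log\spr(I+L)$ with $r=19\nu_1$ and $H=\log4$, using \eqref{eq:axis} and \eqref{eq:four}. For real $s\ge19\nu_1$ it gives
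\[
s\log\spr(I+L(s))\le57\,\nu_1\log4.
\]
The number $M$ is an isolated eigenvalue of the compact non-negative operator $\Bf^*\Pf\Bf$. By Lemma \ref{lem:kal}(c), $sL(s)$ has an eigenvalue that tends to $M$ as $s\to+\infty$. Hence $M\le57\,\nu_1\log4<80\nu_1=M$, which is absurd.

\medskip\noindent\textbf{Step 3. The periodic solution.} We have shown that \eqref{eq:contra} fails. The spectral radius is continuous on compact operators, and $L(\omega+i\nu)\to0$ as $|\nu|\to\infty$. So there are $\nu$ with $|\nu|\ge\nu_1$, $v\ne0$, and $\mu$ with $|\mu|=1$, such that $L(\omega+i\nu)v=\mu v$. Choose $\tau\in(0,2\pi/|\nu|]$ with $\mu e^{-i\nu\tau}=-1$, and put $\Xf:=G(\omega+i\nu)v=(i\nu\If-\Af)^{-1}\Bf v$. Then $\Kf\Xf=\mu v\ne0$, and $\Yf(t):=e^{i\nu t}\Xf$ satisfies
\[
\Yf'(t)-\Af\Yf(t)=e^{i\nu t}\Bf v=-\Bf\Kf\Yf(t-\tau).
\]
Finally, $\tau\le160\pi/M\le C/m$. \qed

\section{Weighted Riccati feedback and the best possible margin}\label{sec:weight}
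In this section the coefficients are fixed.

\subsection{Proof of Theorem \ref{th:best}(a)}
The weighted problem is \eqref{eq:LQ} for the control operator $\wh\Bf:=\Bf e^{-\phi}$. Apply Lemma \ref{lem:cost} to the ball on which $\psi=0$. It shows that the Riccati operator $\wh\Pf$ exists and that $\|\wh\Pf\|\le e^{C_1\sqrt\omega}$, with $C_1$ independent of $c_*$. Fix $c_*:=C_1/2$.

We have $\Bf\wh\Ff=\wh\Bf\wh\Bf^*\wh\Pf$. The proofs of Lemmas \ref{lem:kal} and \ref{lem:small} apply unchanged to $(\wh\Bf,\wh\Pf)$. Marking the corresponding objects by hats, it remains to prove $\wh M_\infty\le C\omega$.

\medskip\noindent\textbf{Step 1. Conjugation.} Let $\Ef(y,z):=(e^\phi y,\omega e^\phi z)$ and $\wh\Af:=\Ef\Aw\Ef^{-1}$. Since
\[
e^\phi\Delta e^{-\phi}=\Delta-2\nabla\phi\cdot\nabla+|\nabla\phi|^2-\Delta\phi,
\]
we have $\|(\wh\Af-\Af_d)\Xf\|\le C(\sqrt\omega\|\nabla\Xf\|+\omega\|\Xf\|)$. For a large constant $C_2$, a Neumann series gives
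\begin{equation}\label{eq:wres}
|s|\,\|R(s,\wh\Af)\|+\|\Af_dR(s,\wh\Af)\|\le C\quad\text{for }|s|\ge C_2\omega,\ |\arg s|\le3\pi/4.
\end{equation}
The Dunford integral over the boundary of $\{|s|\ge C_2/t,\ |\arg s|\le3\pi/4\}$ then yields
\begin{equation}\label{eq:wsg}
\|e^{t\wh\Af}\|+t\|\Af_de^{t\wh\Af}\|\le C\quad\text{for }0<t\le1/\omega.
\end{equation}

\medskip\noindent\textbf{Step 2. Weighted cost estimate.} Let $(y,z)$, $\Zf$ and $v$ be as in \eqref{eq:flat}. By \eqref{eq:wsg}, $\|e^\phi y\|+\omega\|e^\phi z\|\le C\|\Ef\Yf_0\|$ on $[0,1/\omega]$, and $\|e^\phi\Delta z\|\le C\|\Ef\Yf_0\|$ on $[1/(2\omega),1/\omega]$. Hence
\[
\|\Zf(t)\|\le C\|\Ef\Yf_0\|,\qquad\|e^\phi v(t)\|\le C\omega\|\Ef\Yf_0\|.
\]
Use the control $u=v\chi_\Oc$ on $[0,1/\omega]$. The omitted source $(1-\chi_\Oc)v$ has norm at most $e^{-c_*\sqrt\omega}\|e^\phi v\|$, because $\psi=1$ outside $\Oc$. The resulting state therefore satisfies
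\[
\|\Yf(t)-\Zf(t)\|\le Ce^{-c_*\sqrt\omega}\|\Ef\Yf_0\|\quad\text{on }[0,1/\omega].
\]
The weighted cost on this interval is at most $C\omega\|\Ef\Yf_0\|^2$. Since $\Zf(1/\omega)=0$, continuing optimally costs at most $Ce^{(C_1-2c_*)\sqrt\omega}\|\Ef\Yf_0\|^2=C\|\Ef\Yf_0\|^2$. Thus
\begin{equation}\label{eq:wcost}
\langle\wh\Pf\Yf_0,\Yf_0\rangle\le C\omega\|\Ef\Yf_0\|^2\quad\text{for all }\Yf_0\in\Hf.
\end{equation}

\medskip\noindent\textbf{Step 3. Bandwidth.} Note that $\|\Ef\wh\Bf\|\le1$. The Cauchy--Schwarz inequality for the form $\langle\wh\Pf\cdot,\cdot\rangle$, with \eqref{eq:wcost} and \eqref{eq:wres}, gives
\[
\|\wh L(i\nu)\|\le C\omega\,\|\Ef\wh\Bf\|\,\|R(i\nu,\wh\Af)\Ef\wh\Bf\|\le C\omega/|\nu|\quad\text{for }|\nu|\ge C_2\omega.
\]
Since $\|\wh T\|\le\|\wh L\|$ there, and $\|\wh T\|\le2$ on the whole axis, $\wh M_\infty\le C\omega$. \qed

\subsection{Proof of Theorem \ref{th:best}(b)}
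Fix an eigenvector $\Xf^*$ of $\Af^*$ with eigenvalue $\overline\Lambda$. Both are independent of $\omega$. For a solution of \eqref{eq:delay}, the continuous functions $a(t):=\langle\Yf(t),\Xf^*\rangle$ and $f(t):=-\langle\Bf\Ff\Yf(t),\Xf^*\rangle$ satisfy
\[
a'(t)=\Lambda a(t)+f(t-\tau(t)).
\]
Start with $a(0)\ne0$, and construct the delay by alternating two phases.

In the first phase, keep $\tau=0$ as long as $|f(t)|<\frac\omega2|a(t)|$. This phase may be empty or infinite. During it $e^{\omega t}|a(t)|$ does not decrease, provided that $\omega\ge2|\Lambda|$.

The second phase begins at the first time $t_1$ with $|f(t_1)|\ge\frac\omega2|a(t_1)|$. Hold the control by setting $\tau(t)=t-t_1$ on $[t_1,t_1+5/\omega)$. For large $\omega$,
\[
|a(t_1+5/\omega)|=\Big|e^{5\Lambda/\omega}a(t_1)+f(t_1)\int_0^{5/\omega}e^{\Lambda t}\,dt\Big|\ge\Big(\frac52-1-\frac C\omega\Big)|a(t_1)|\ge|a(t_1)|.
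\]
Then return to the first phase.

Each cycle lasts at least $5/\omega$, so this defines a measurable $\tau:(0,\infty)\to[0,5/\omega]$. For this delay, $\limsup_{t\to\infty}e^{\omega t}|a(t)|\ge|a(0)|>0$. Hence $\tau_\omega(\Ff)\le5/\omega$. \qed

\end{document}
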